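\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\bfa}{\mathbf a}
\newcommand{\bfb}{\mathbf b}
\newcommand{\bfv}{\mathbf v}
\newcommand{\bfx}{\mathbf x}
\DeclareMathOperator{\ord}{ord}

\title{On the Least Possible Number of Solutions\\ in Complex Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how small the number of solutions of a complex phase retrieval problem can be made by the choice of the measurements. Let $N(m,n)$ be the worst-case number of solutions, up to a global phase, for the best choice of $m$ measurement vectors in $\C^n$. A dimension count gives $N(m,n)\le 1+(2n-2)/(m-2n+1)$ for $m\ge 2n+1$, far below the estimate $\binom{2n-2}{n-1}$ of Huang, Lai, Varghese and Xu. Our main result is a lower bound which holds for all measurement vectors, and even for all continuous phase invariant measurements. If $q$ is a prime power and $m\le \frac{2q}{q-1}n-C_q\log n$, then some $q$ inequivalent signals have the same measurements. Hence, whenever $L+1$ is a prime power, the least number of measurements that always leaves at most $L$ solutions is $2(1+1/L)n+O_L(\log n)$. The case $L=1$ is the known threshold $4n-O(\log n)$ for injectivity. For the remaining $L$ the leading constant is only bracketed. We also obtain $N(2n+s,n)=(2+o(1))n/s$ when $s\to\infty$ and $s/n\to0$, with no arithmetic restriction. The proof rests on a Borsuk--Ulam theorem for products of spheres, which we establish by a computation in Morava $E$-theory.
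\end{abstract}

\section{Introduction}

\subsection{Phase retrieval}
Let $n\ge2$ and $\bfa_1,\ldots,\bfa_m\in\C^n$. Phase retrieval asks for a signal $\bfx\in\C^n$ with prescribed intensities
\begin{equation}\label{pr}
|\langle \bfa_j,\bfx\rangle|^2=b_j,\qquad j=1,\ldots,m.
\end{equation}
Two signals are \emph{equivalent} if they differ by a factor of modulus one. Solutions are always counted up to equivalence.

Two thresholds for $m$ are well studied. The first concerns the recovery of every signal. Balan, Casazza and Edidin \cite{BCE} showed that $4n-2$ generic vectors suffice. Conca, Edidin, Hering and Vinzant \cite{CEHV} lowered this to $4n-4$, and Vinzant \cite{Vin} found $11$ vectors that suffice in $\C^4$. In the other direction, Heinosaari, Mazzarella and Wolf \cite{HMW} used non-embedding theorems for $\CP^{n-1}$ to show that $m\ge 4n-3-2\alpha(n-1)$ is necessary, where $\alpha$ counts the ones in the binary expansion. The second threshold concerns the recovery of almost every signal. Here $2n$ generic vectors suffice \cite{BCE}, and Xu \cite{Xu} recently proved that fewer never do.

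Between these thresholds a typical signal can be recovered, but some data $\bfb=(b_1,\ldots,b_m)$ have several solutions. Huang, Lai, Varghese and Xu \cite{HLVX} run their difference of convex functions (DC) algorithm in this range, and they estimate how many solutions there can be. Their Theorem~2.8 says that if the lifted linear system has finitely many solutions of rank one, then their number is at most
\begin{equation}\label{degree}
\prod_{i=0}^{n-2}\frac{n+i}{1+i}=\binom{2n-2}{n-1},
\end{equation}
the degree of the variety of rank one matrices. The theorem is written in real notation, but its argument also covers complex signals. The bound does not decrease with $m$, although the number of solutions drops to one for generic vectors when $m$ reaches $4n-4$.

\subsection{Our contribution}
We ask how far (\ref{degree}) can be lowered when the measurement vectors may be chosen freely. Put
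\[
N(m,n)=\min_{\bfa_1,\ldots,\bfa_m}\ \sup_{\bfb}\ \#\{\text{solutions of (\ref{pr})}\},
\qquad
M_L(n)=\min\{m: N(m,n)\le L\}.
\]
Thus $M_1(n)$ is the least number of injective measurements. The dimension count of \cite{BCE} extends easily to give
\begin{equation}\label{introupper}
N(m,n)\le 1+\frac{2n-2}{m-2n+1},\qquad m\ge 2n+1.
\end{equation}
This has the same form as Mather's bound for the fibers of a generic projection (cf.\ \cite{Mather,BE}).

A dimension count says nothing about specially designed vectors, and our main result concerns them. Call a map $\Phi:\C^n\to\R^m$ \emph{phase invariant} if it takes equal values at equivalent signals. Examples are (\ref{pr}), Hermitian quadratic measurements of any rank, and the measurements $f(\langle\bfa_j,\bfx\rangle)$ of \cite{HLVX} with radial $f$. Theorem~\ref{main} shows that if $q$ is a prime power and
\begin{equation}\label{introlower}
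m\le \frac{2q}{q-1}\,n-C_q\log n,
\end{equation}
then every continuous phase invariant map $\C^n\to\R^m$ takes the same value at $q$ inequivalent signals. The error term is given explicitly. In combination with (\ref{introupper}), this yields
\begin{align}
M_L(n)&=2\Bigl(1+\frac1L\Bigr)n+O_L(\log n)&&\text{if $L+1$ is a prime power},\label{introM}\\
N(2n+s,n)&=(2+o(1))\,\frac ns&&\text{if $s\to\infty$ and $s/n\to0$}.\label{introN}
\end{align}
So $4n$ is the first term of a sequence of thresholds $4n$, $3n$, $\frac83n$, $\frac52n$ for at most $1$, $2$, $3$, $4$ solutions. Moreover $N(2n+s,n)$ has the order $1+n/s$ uniformly in $s\ge1$. The colliding signals are all zero-residual minimizers of the same least squares functional, so no algorithm can tell them apart. We do not determine the leading constant of $M_L(n)$ when $L+1$ is not a prime power. For $L=5$, the first such case, we only show that it lies between $7/3$ and $12/5$.

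The closest earlier results are the case $q=2$ in \cite{HMW} and the work of Karasev \cite{Kar} and of Blagojevi\'c and Karasev \cite{BK} on multiple points of continuous maps between manifolds (see also \cite{CL}). The latter papers give criteria for $q$-fold points in terms of characteristic classes modulo $p$, where $q$ is a power of $p=2$ or is an odd prime $p$. For $\CP^{n-1}$ such criteria depend strongly on the digits of $n$, and all the classes involved vanish when $n$ is a power of $p$. To our knowledge, an asymptotically sharp bound valid for all $n$ was not previously known for any $q\ge3$.

Several ideas in the proof come from earlier work. Reading an obstruction from the $p$-adic valuation of a binomial coefficient goes back to Atiyah and Hirzebruch \cite{AH}. The group $(\Z/p)^d$ is used for prime powers as in the work of \"Ozaydin \cite{Oz} and Volovikov \cite{Vol} on the topological Tverberg theorem. Cohomology theories of higher height were applied to non-immersion problems by Davis \cite{Davis}, among others. The main new step is a normal form for certain Euler classes over Drinfeld's ring of level structures (Lemma~\ref{normalform}). It reduces the obstruction for $q=p^d$ to a product of $d$ binomial coefficients.

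\subsection{Organization}
Section~\ref{sec:generic} proves the upper bound (\ref{introupper}). Section~\ref{sec:lower} states the main theorem and derives it from a Borsuk--Ulam theorem, which is proved in Section~\ref{sec:euler}. In Section~\ref{sec:compare} we deduce (\ref{introM}) and (\ref{introN}) and evaluate both bounds for $n=128$.

\section{On the Number of Solutions for Generic Measurements}
\label{sec:generic}
All dimensions in this section are real dimensions of semialgebraic sets. We use two standard facts (cf.\ \cite{BCR}). A semialgebraic map does not increase dimension, and the dimension of its domain is at most the dimension of its image plus the largest dimension of a fiber. A property is \emph{generic} if it holds for all $A=(\bfa_1,\ldots,\bfa_m)$ outside a semialgebraic set of dimension less than $2nm$.

\begin{theorem}\label{generic}
Let $m\ge2n+1$ and let $A$ be generic. Then for every $\bfb$ the system (\ref{pr}) has at most
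\[
\frac{m-1}{m-2n+1}=1+\frac{2n-2}{m-2n+1}
\]
solutions. If $\bfb\ne0$, they are linearly independent.
\end{theorem}

\begin{proof}
We may assume that the $\bfa_j$ span $\C^n$, so that $\bfb=0$ has only the zero solution. We represent the class of $\bfx$ by the matrix $\bfx\bfx^*$. The nonzero classes in an $r$-dimensional complex space form a set of dimension $2r-1$. Rescaling a family of solutions by a common factor keeps their data equal, so we may normalize one of them.

Fix $2\le r\le n$. The tuples of classes of linearly independent vectors $\bfx_1,\ldots,\bfx_r$ with $\|\bfx_1\|=1$ form a set of dimension $r(2n-1)-1$. For such a tuple, the linear map $\bfa\mapsto(z_i)=(\bfx_i^*\bfa)$ sends $\C^n$ onto $\C^r$. The vector $\bfa$ gives the same intensity on all the $\bfx_i$ exactly when $(z_i)$ lies in
\[
Z=\{|z_1|=\cdots=|z_r|\},
\]
which has codimension $r-1$. Therefore the set of $A$ for which some data have $r$ independent solutions has dimension at most
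\[
2nm+r(2n-1)-1-(r-1)m.
\]
This is less than $2nm$ when $r>(m-1)/(m-2n+1)$.

Suppose next that some $\bfb\ne0$ has pairwise inequivalent solutions which are linearly dependent. Choose among them a basis $\bfx_1,\ldots,\bfx_r$ of their span and one further solution $\bfx_0=\sum c_i\bfx_i$. At least two $c_i$ are nonzero, because proportional signals with the same nonzero data are equivalent. The normalized tuples of classes $(\bfx_0,\ldots,\bfx_r)$ form a set of dimension at most
\[
r(2n-1)-1+(2r-1)=r(2n+1)-2.
\]
Each measurement vector must now also satisfy $|\sum\bar c_iz_i|=|z_1|$. On the unit torus, $|\sum \bar c_iz_i|^2-1$ is a nonzero trigonometric polynomial. The extra condition thus cuts out a subset of $Z$ of smaller dimension, whose codimension in $\C^r$ is at least $r$. The corresponding $A$ form a set of dimension at most
\[
2nm+r(2n+1)-2-rm<2nm.
\]
Only finitely many $r$ occur, and the theorem follows.
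\end{proof}

\section{The Lower Bound for Arbitrary Measurements}
\label{sec:lower}
In this section and the next, $p$ is a prime and $q=p^d$ with $d\ge1$. Let $\ord_p$ be the $p$-adic valuation and put
\begin{equation}\label{ellnu}
\ell=\Bigl\lfloor\frac{n-1}{q-1}\Bigr\rfloor,
\qquad
\nu=\sum_{i=0}^{d-1}\ord_p\binom{n-1+\ell}{p^i\ell}.
\end{equation}
By Kummer's theorem each summand is a number of carries in base $p$, so
\begin{equation}\label{kummer}
\nu\le d\log_p(n-1+\ell)\le d\log_p(2n).
\end{equation}
The precise form of (\ref{introlower}) is the following.

\begin{theorem}\label{main}
Let $q=p^d$ be a prime power, let $n\ge2$, and suppose that
\begin{equation}\label{condition}
m<2n+2\ell-2\nu-\frac{q-1}{p-1}-2\cdot3^{d-1}.
\end{equation}
Then every continuous phase invariant map $\Phi:\C^n\to\R^m$ takes the same value at $q$ pairwise inequivalent signals. For $q=p$ the condition reads $m<2n+2\ell-2\nu-3$.
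\end{theorem}

We index the $q$ signals by the group $G=\F_p^d$ and describe them by their Fourier coefficients. Let $\omega=\exp(2\pi\sqrt{-1}/p)$. Split the frequencies $\gamma\in\F_p^d$ into layers: $\Lambda_0=\{0\}$, and for $1\le i\le d$ the layer $\Lambda_i$ consists of the vectors whose last nonzero coordinate is the $i$th. Then $|\Lambda_i|=(p-1)p^{i-1}$ for $i\ge1$, and
\begin{equation}\label{basis}
\text{any choice of one vector from each of $\Lambda_1,\ldots,\Lambda_d$ is a basis of $\F_p^d$.}
\end{equation}
Let $V_i$ be the space of families $(\bfv_\gamma)_{\gamma\in\Lambda_i}$ of vectors in $\C^n$, and let $S(V_i)$ be its unit sphere. The group $\Gamma=S^1\times G$ acts on
\[
Y=S(V_0)\times S(V_1)\times\cdots\times S(V_d)
\qquad\text{by}\qquad
(z,h):\ \bfv_\gamma\mapsto z\,\omega^{\gamma\cdot h}\bfv_\gamma .
\]
Let $W$ be the space of real functions on $G$ modulo constants. The element $(z,h)$ acts on $W$ by sending $w$ to $g\mapsto w(g+h)$. The complexification $U=W\oplus W$ is the sum of the $q-1$ characters $(z,h)\mapsto\omega^{\gamma\cdot h}$ with $\gamma\ne0$.

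The topological input is the next theorem, whose proof occupies Section~\ref{sec:euler}.

\begin{theorem}\label{BU}
If there is a continuous $\Gamma$-equivariant map $Y\to U^k$ without zeros, then
\[
k\ge n+\ell-\nu-3^{d-1}+1 .
\]
\end{theorem}

Fix $0<\varepsilon\le1/q$. To a point $\bfv\in Y$ we attach the signals
\begin{equation}\label{signals}
\bfx_g=\bfx_g(\bfv)=\bfv_0+\varepsilon\sum_{\gamma\ne0}\omega^{\gamma\cdot g}\,\bfv_\gamma,\qquad g\in G.
\end{equation}
They satisfy $\bfx_g((z,h)\bfv)=z\,\bfx_{g+h}(\bfv)$. Some of them may coincide. This can be excluded by a few more equations, whose number does not depend on $n$.

\begin{lemma}\label{distinct}
Let $c=(q-1)/(p-1)$. There is a continuous $\Gamma$-equivariant map $\psi:Y\to W^c$ such that the vectors $\bfx_g(\bfv)$, $g\in G$, are pairwise distinct whenever $\psi(\bfv)=0$.
\end{lemma}

\begin{proof}
If $\bfx_{g+h}=\bfx_g$ for all $g$, then Fourier inversion gives $\gamma\cdot h=0$ whenever $\bfv_\gamma\ne0$. Every layer contains such a $\gamma$, so $h=0$ by (\ref{basis}). Since $Y$ is compact,
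\[
\rho:=\frac1q\,\min_{\bfv\in Y}\ \min_{h\ne0}\ \max_{g}\|\bfx_{g+h}-\bfx_g\|>0 .
\]
For $0<r<\rho$, join $g$ and $g'$ by an edge if $\|\bfx_g-\bfx_{g'}\|\le r$, and let $\pi_r(\bfv)$ be the partition of $G$ into connected components. As $r$ grows, these partitions form a chain under refinement. Let $(z,h)$ act on partitions by translating the blocks by $-h$. Then $\pi_r$ is equivariant.

Suppose that $\bfx_{g_0+h}=\bfx_{g_0}$ for some $g_0$ and some $h\ne0$. Then no $\pi_r(\bfv)$ is invariant under all of $G$. Otherwise $g$ and $g+h$ would lie in the same block for every $g$. This would give $\|\bfx_{g+h}-\bfx_g\|\le(q-1)r<q\rho$ for every $g$, contrary to the choice of $\rho$.

We now choose an equivariant map $w$ from the set of partitions to $W^c$. This amounts to choosing, for one partition in each orbit, a vector fixed by its stabilizer $H$. If the partition is not invariant, these vectors form a space of dimension
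\[
c\,([G:H]-1)\ge c\,(p-1)=q-1.
\]
The members of a chain of non-invariant partitions have different numbers of blocks, all between $2$ and $q-1$. So there are at most $q-2$ members, and they lie in different orbits. Their images can thus be chosen independently of each other, each in a space of dimension at least $q-1$, and a generic choice makes them linearly independent. As there are finitely many chains, one choice of $w$ does this for all of them. Put
\[
\psi(\bfv)=\int_0^\rho w(\pi_r(\bfv))\,dr .
\]
This map is equivariant. It is continuous by dominated convergence, because $\pi_r$ is constant near $\bfv$ unless $r$ is one of the finitely many distances $\|\bfx_g-\bfx_{g'}\|$. If two of the $\bfx_g$ coincide, then $\psi(\bfv)$ is a positive combination of a nonempty linearly independent family, so it is not zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $\bfv\in Y$, the function
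\[
g\mapsto\bigl(\Phi(\bfx_g),\ \operatorname{Im}(\bfv_0^*\bfx_g)\bigr)\in\R^{m+1},
\]
taken modulo constants, is an element of $W^{m+1}$. Since $\Phi$ is phase invariant, this element depends equivariantly on $\bfv$. Appending $\psi(\bfv)$, we get a continuous equivariant map
\[
\Psi:Y\to W^{m+1+c}\subset U^k,\qquad k=\Bigl\lceil\frac{m+1+c}2\Bigr\rceil .
\]
As $2k\le m+2+c$, condition (\ref{condition}) gives $k<n+\ell-\nu-3^{d-1}+1$. By Theorem~\ref{BU}, the map $\Psi$ has a zero $\bfv$.

At this zero all the $\Phi(\bfx_g)$ are equal, and the $\bfx_g$ are distinct by Lemma~\ref{distinct}. The numbers $\bfv_0^*\bfx_g$ have equal imaginary parts and average $\|\bfv_0\|^2=1$, so they are real. They are positive because $\|\bfx_g-\bfv_0\|\le(q-1)\varepsilon<1$. Hence $\bfx_g=z\bfx_{g'}$ with $|z|=1$ forces $z=1$, and then $g=g'$. The $q$ signals are therefore pairwise inequivalent.
\end{proof}

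\begin{remark}
Under condition (\ref{condition}), every continuous map $\varphi:\CP^{n-1}\to\R^{m-1}$ takes the same value at $q$ distinct points. Indeed, apply the theorem to $\Phi(\bfx)=\|\bfx\|\,(1,\varphi([\bfx]))$ with $\Phi(0)=0$. Since $\varepsilon$ in (\ref{signals}) can be arbitrarily small, the $q$ points can be taken arbitrarily close to each other.
\end{remark}

\section{Computation of the Euler Class}
\label{sec:euler}
An equivariant map $Y\to U^k$ without zeros forces the Euler class of $U^k$ to vanish on $Y$. We show that this cannot happen for small $k$ in Morava $E$-theory of height $d$. For $d=1$ this is a form of $p$-adic $K$-theory. For $d\ge2$ the $K$-theoretic Euler class of $U$ is already zero over a point, which is why a higher height is used.

We begin with the two known results that we need. Write $E^*_\Gamma(X)=E^*(E\Gamma\times_\Gamma X)$ for Borel cohomology, and let $\mathbb W$ be the ring of Witt vectors of $\overline\F_p$.

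\begin{lemma}[cf.\ \cite{Rezk} and {\cite[Section 5]{HKR}}]\label{Etheory}
There is a $2$-periodic complex oriented cohomology theory $E$ with $E^1(\mathrm{pt})=0$ and
\[
E^0(\mathrm{pt})=\mathcal O=\mathbb W[[t_1,\ldots,t_{d-1}]],
\]
whose formal group law $F$ is the universal deformation of a formal group law of height $d$ over $\overline\F_p$. Its $p$-series $[p](T)=pT+\cdots$ is a unit of $\mathcal O[[T]]$ times a monic polynomial $Q(T)$, which is congruent to $T^q$ modulo the maximal ideal. Moreover $E^1(B\Gamma)=0$ and
\[
R:=E^0(B\Gamma)=R_G[[\xi]],\qquad
R_G=\mathcal O[u_1,\ldots,u_d]/(Q(u_1),\ldots,Q(u_d)),
\]
where $\xi$ and $u_i$ are the Euler classes of the characters $(z,h)\mapsto z$ and $(z,h)\mapsto\omega^{h_i}$.
\end{lemma}

Here $[s](T)$ is the $s$-fold formal sum of $T$, and Euler classes are placed in degree zero by periodicity. Euler classes multiply under direct sums, and they are added by $F$ under tensor products of line bundles. The character $\omega^{\gamma\cdot h}$ thus has the Euler class
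\[
u_\gamma=[\gamma_1](u_1)+_F\cdots+_F[\gamma_d](u_d).
\]
These classes are roots of $Q$, and they satisfy $u_0=0$ and $u_\gamma+_Fu_{\gamma'}=u_{\gamma+\gamma'}$. The Euler classes of $U$ and $V_i$ are $\Delta$ and $e_i^n$, where
\[
\Delta=\prod_{\gamma\ne0}u_\gamma,\qquad e_i=\prod_{\gamma\in\Lambda_i}(\xi+_Fu_\gamma).
\]

\begin{lemma}[Drinfeld {\cite[Proposition 4.3]{Dr}}]\label{drinfeld}
Let $J_G\subset R_G$ be the ideal generated by the coefficients of the polynomial $Q(T)-\prod_\gamma(T-u_\gamma)$. Then the ring of level structures $D=R_G/J_G$ is finite and flat over $\mathcal O$. It is a complete regular local ring of dimension $d$, and $u_1,\ldots,u_d$ generate its maximal ideal $\mathfrak m$.
\end{lemma}

In particular $D$ is a domain containing $\mathcal O$. The $u_\gamma$ are distinct in $D$, since $u_\gamma\equiv\sum\gamma_iu_i$ modulo $\mathfrak m^2$. Put
\[
S=D[[\xi]]=R/J,\qquad J=J_G[[\xi]].
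\]
This is a complete regular local ring of dimension $d+1$ with residue field $\overline\F_p$. We write $x\sim y$ if $x$ and $y$ differ by a unit factor in $S$.

\begin{lemma}\label{basic}
The following statements hold.
\begin{itemize}
\item[(1)] $\Delta J=0$ in $R$.
\item[(2)] $\Delta\sim p$.
\item[(3)] The elements $e_0,\ldots,e_d$ form a system of parameters of $S$. Hence $e_0^n,\ldots,e_d^n$ is a regular sequence in $S$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) The ring $R_G$ is free over $\mathcal O$, so it embeds into $R_G\otimes_{\mathcal O}\operatorname{Frac}(D)$. Since $Q$ has $q$ distinct roots in $D$, this tensor product is a product of copies of $\operatorname{Frac}(D)$, one for each $d$-tuple of roots. So it is enough to show that $\theta(\Delta J_G)=0$ for every $\mathcal O$-algebra map $\theta:R_G\to D$. Suppose that $\theta(\Delta)\ne0$. Then the homomorphism $\gamma\mapsto\theta(u_\gamma)$ into $(\mathfrak m,+_F)$ is injective. Its values are $q$ distinct roots of $Q$, so $Q(T)=\prod_\gamma(T-\theta(u_\gamma))$. This says that $\theta(J_G)=0$.

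(2) Over $D$, the series $[p](T)$ is a unit times $T\prod_{\gamma\ne0}(T-u_\gamma)$. Compare the coefficients of $T$.

(3) A prime ideal of $S$ containing all the $e_i$ contains $e_0=\xi$. For each $i\ge1$ it then contains some $u_\gamma$ with $\gamma\in\Lambda_i$. By (\ref{basis}) it contains every $u_\gamma$, so it is the maximal ideal. In a regular local ring every system of parameters is a regular sequence.
\end{proof}

The next lemma turns the topological question into one about an ideal of $S$. Some care is needed because $e_0^n,\ldots,e_d^n$ is not a regular sequence in $R$.

\begin{lemma}\label{gysin}
If $\Delta^k$ vanishes in $E^0_\Gamma(Y)$, then $p^{\,k+3^{d-1}-1}\in(e_0^n,\ldots,e_d^n)S$.
\end{lemma}

\begin{proof}
For $0\le i\le d$ put
\[
Y_i=S(V_0)\times\cdots\times S(V_i),\quad A_i=E^0_\Gamma(Y_i),\quad B_i=E^1_\Gamma(Y_i),\quad R_i=R/(e_0^n,\ldots,e_i^n).
\]
The Euler classes of $V_0,\ldots,V_i$ vanish on $Y_i$, so there is a natural map $\iota_i:R_i\to A_i$. We claim that $B_i$, $\ker\iota_i$ and $\operatorname{coker}\iota_i$ are annihilated by $\Delta^{\tau_i}$, where $\tau_i=(3^i-1)/2$.

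For $i=0$, the class $e_0^n=\xi^n$ is not a zero divisor in $R$. The Gysin sequence shows that $\iota_0$ is bijective and $B_0=0$.

Let $i\ge1$ and assume the claim for $i-1$. Abbreviate $e=e_i^n$, $\tau=\tau_{i-1}$ and $\iota=\iota_{i-1}$. Write $M[e]$ for the kernel of $e$ on a module $M$. The Gysin sequence of $Y_i\to Y_{i-1}$ breaks into exact sequences of $R$-modules
\begin{align}
&0\to A_{i-1}/eA_{i-1}\to A_i\to B_{i-1}[e]\to0,\label{even}\\
&0\to B_{i-1}/eB_{i-1}\to B_i\to A_{i-1}[e]\to0.\label{odd}
\end{align}
If $r\in R$ and $er\in(e_0^n,\ldots,e_{i-1}^n)$, then $r\in(e_0^n,\ldots,e_{i-1}^n)+J$ by Lemma~\ref{basic}(3). By Lemma~\ref{basic}(1), it follows that $\Delta$ annihilates $R_{i-1}[e]$.

Let $\beta\in A_{i-1}[e]$ and write $\Delta^\tau\beta=\iota(r)$ with $r\in R_{i-1}$. Then $er\in\ker\iota$, so $e\Delta^\tau r=0$, and hence $\Delta^{\tau+1}r=0$. Thus $\Delta^{2\tau+1}\beta=0$. By (\ref{odd}), the module $B_i$ is annihilated by $\Delta^{3\tau+1}$. By (\ref{even}), the cokernel of $\iota_i$ is annihilated by $\Delta^{2\tau}$.

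Finally, let $r\in R_{i-1}$ represent an element of $\ker\iota_i$. By (\ref{even}) we have $\iota(r)=e\beta$ for some $\beta\in A_{i-1}$. Write $\Delta^\tau\beta=\iota(r')$. Then $\Delta^\tau r-er'\in\ker\iota$, so $\Delta^{2\tau}r\in eR_{i-1}$. Thus $\Delta^{2\tau}$ annihilates $\ker\iota_i$. Since $\tau_i=3\tau+1$, the claim is proved.

The last step for $i=d$ shows that $\Delta^{2\tau_{d-1}}$ annihilates $\ker\iota_d$, and $2\tau_{d-1}=3^{d-1}-1$. So the hypothesis gives $\Delta^{k+3^{d-1}-1}=0$ in $R_d$. Pass to $S$ and use Lemma~\ref{basic}(2).
\end{proof}

It remains to decide which powers of $p$ can lie in this ideal. We first express $p$ as an explicit polynomial in unit multiples of the $e_i$. Let
\[
P(X_0,\ldots,X_d)=\prod_{i=1}^d\bigl(X_i-(X_0X_1\cdots X_{i-1})^{p-1}\bigr).
\]
If $X_i$ is given the weight $|\Lambda_i|$, then the $i$th factor is homogeneous of weight $|\Lambda_i|$. Hence $P$ is homogeneous of weight $q-1$.

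\begin{lemma}\label{normalform}
There are elements $\phi_i\sim e_i$ of $S$, $0\le i\le d$, such that $P(\phi_0,\ldots,\phi_d)=p$.
\end{lemma}

\begin{proof}
Fix $1\le i\le d$. The set $\Sigma=\Lambda_0\cup\cdots\cup\Lambda_{i-1}$ is a subgroup of $\F_p^d$. Put
\[
\delta_i=\prod_{\gamma\in\Lambda_i}u_\gamma,\qquad
H(\xi)=\prod_{s=1}^{p-1}\ \prod_{\sigma\in\Sigma}[s](\xi+_Fu_\sigma).
\]
For $1\le s\le p-1$ the series $[s](T)$ is $T$ times a unit, so $H\sim(e_0\cdots e_{i-1})^{p-1}$.

If $\gamma\in\Lambda_i$, then $s(\gamma+\sigma)$ runs exactly once through $\Lambda_i$, so $H(u_\gamma)=\delta_i$. The $u_\gamma$ are distinct elements of the maximal ideal of the complete local domain $D$. Hence $H-\delta_i$ is divisible in $S$ by $\prod_{\gamma\in\Lambda_i}(\xi-u_\gamma)$. Modulo $\mathfrak m$ both series have order $|\Lambda_i|$ in $\xi$, so the quotient is a unit. Since $\xi-u_\gamma\sim\xi+_Fu_{-\gamma}$ and $\Lambda_i=-\Lambda_i$, we obtain $H-\delta_i\sim e_i$. Consequently
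\begin{equation}\label{twoterms}
\delta_i=\alpha_ie_i+\beta_i(e_0\cdots e_{i-1})^{p-1}\qquad\text{with units }\alpha_i,\beta_i\in S.
\end{equation}

Put $\phi_0=e_0$, and suppose that $\phi_0,\ldots,\phi_{i-1}$ have been chosen. By (\ref{twoterms}) there is a unit $\beta_i'$ with $\delta_i=\alpha_ie_i+\beta_i'(\phi_0\cdots\phi_{i-1})^{p-1}$. Put $\phi_i=-\alpha_ie_i/\beta_i'$. Then
\[
\phi_i-(\phi_0\cdots\phi_{i-1})^{p-1}=-\delta_i/\beta_i'.
\]
It follows that $P(\phi)\sim\delta_1\cdots\delta_d=\Delta\sim p$, say $p=\eta P(\phi)$ with a unit $\eta$. The residue field is algebraically closed and $p\nmid q-1$. So Hensel's lemma gives a unit $\lambda$ with $\lambda^{q-1}=\eta$. Replacing each $\phi_i$ by $\lambda^{|\Lambda_i|}\phi_i$ multiplies $P(\phi)$ by $\eta$.
\end{proof}

\begin{lemma}\label{valuation}
If $p^K\in(e_0^n,\ldots,e_d^n)S$, then $K\ge n+\ell-\nu$.
\end{lemma}

\begin{proof}
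Let $S'=\Z_p[[X_0,\ldots,X_d]]/(p-P)$, where $\Z_p$ is the ring of $p$-adic integers. This local ring has dimension $d+1$, and its maximal ideal is generated by $X_0,\ldots,X_d$. So it is regular. By Lemma~\ref{normalform}, the assignment $X_i\mapsto\phi_i$ defines a local homomorphism $S'\to S$. Its closed fiber has dimension zero by Lemma~\ref{basic}(3).

A local homomorphism between regular local rings of equal dimension with a zero-dimensional closed fiber is flat \cite[Theorem 23.1]{Matsumura}, and hence faithfully flat. So every ideal of $S'$ is the preimage of its extension to $S$, and the hypothesis gives $p^K\in(X_0^n,\ldots,X_d^n)S'$. In other words, $p^K=(p-P)y$ for some $y$ in
\[
\mathcal A=\Z_p[X_0,\ldots,X_d]/(X_0^n,\ldots,X_d^n).
\]
The ring $\mathcal A$ is free over $\Z_p$ and graded by weight, and $P$ is nilpotent in it. In $\mathcal A[1/p]$ we therefore have
\[
y=\sum_{j\ge0}p^{K-1-j}P^j.
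\]
The summands have different weights, so each of them lies in $\mathcal A$.

Take $j=n-1+\ell$ and expand the $d$ factors of $P^j$ by the binomial theorem. Choosing $\ell_i$ times the second term of the $i$th factor produces
\[
\pm\prod_{i=1}^d\binom j{\ell_i}\cdot X_0^{(p-1)(\ell_1+\cdots+\ell_d)}\prod_{i=1}^dX_i^{\,j-\ell_i+(p-1)(\ell_{i+1}+\cdots+\ell_d)}.
\]
The exponents of $X_d,X_{d-1},\ldots,X_1$ determine $\ell_d,\ell_{d-1},\ldots,\ell_1$ in turn, so different choices give different monomials.

Now choose $\ell_i=p^{d-i}\ell$, which is at most $n-1\le j$. The exponent of $X_0$ is $(q-1)\ell\le n-1$, and every other exponent is $j-\ell=n-1$. This monomial belongs to the monomial basis of $\mathcal A$. By (\ref{ellnu}) its coefficient in $P^j$ has valuation $\nu$. Hence $K-1-j+\nu\ge0$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{BU}]
The given map defines a nowhere vanishing section of the vector bundle over $E\Gamma\times_\Gamma Y$ associated with $U^k$. So the Euler class $\Delta^k$ of this bundle is zero in $E^0_\Gamma(Y)$. Lemmas~\ref{gysin} and~\ref{valuation} give $k+3^{d-1}-1\ge n+\ell-\nu$.
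\end{proof}

\section{Comparison of the Two Bounds}
\label{sec:compare}
We first keep the number of solutions fixed and let $n$ grow.

\begin{corollary}\label{fixedL}
Let $L\ge1$, and let $q$ be the least prime power greater than $L$. For $2n-2\ge L$,
\[
\frac{2q}{q-1}\,n-O_L(\log n)\ \le\ M_L(n)\ \le\ 2n+\Bigl\lfloor\frac{2n-2}L\Bigr\rfloor .
\]
In particular, (\ref{introM}) holds when $L+1$ is a prime power.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{main} and (\ref{kummer}). If $m$ equals the right-hand side, then $m\ge2n+1$ and $m-2n+1>(2n-2)/L$. So the bound of Theorem~\ref{generic} is less than $L+1$.
\end{proof}

When $m$ is close to $2n$, the number of solutions is large, and the primes are dense enough to give the asymptotics.

\begin{corollary}\label{uniform}
Let $n\ge2$ and $s\ge1$. Then $N(2n+s,n)\le1+(2n-2)/(s+1)$, and $N(2n+s,n)\ge p$ for every prime
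\begin{equation}\label{primebound}
p\le1+\frac{2n-2}{s+2\log_2(s+8)+8}.
\end{equation}
Consequently the ratio of $N(2n+s,n)$ to $1+n/s$ lies between two positive absolute constants, and (\ref{introN}) holds.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{generic}. For the lower bound put
\[
t=\frac{n-1}{p-1},\qquad t_0=\frac s2+\log_2(s+8)+4 .
\]
Then $2\le t_0\le s+8$, and (\ref{primebound}) says that $t\ge t_0$. Take $q=p$ in (\ref{ellnu}). We have $\ell>t-1$ and $n-1+\ell\le pt$, so $\nu\le1+\log_2t$ by (\ref{kummer}). The function $t-\log_2t$ increases for $t\ge2$, and therefore
\[
2\ell-2\nu-3>2t-2\log_2t-7\ge2t_0-2\log_2t_0-7>s .
\]
Theorem~\ref{main} now gives $N(2n+s,n)\ge p$.

Let $x$ be the right-hand side of (\ref{primebound}). By Bertrand's postulate $N(2n+s,n)\ge x/2$, and this is trivial if $x<2$. Since $2t_0\le18s$, the statement about the ratio follows. If $s\to\infty$ and $s/n\to0$, then $x=(2+o(1))n/s\to\infty$. By the prime number theorem, the largest prime not exceeding $x$ is $(1-o(1))x$. This proves (\ref{introN}).
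\end{proof}

\begin{example}
The complex experiments in \cite{HLVX} use $n=128$. Table~\ref{tab} lists our two bounds on $M_L(128)$ for several $L$ with $L+1$ prime. For instance, any $374$ measurement vectors in $\C^{128}$ admit data with three solutions, while $383$ generic vectors never do.

\begin{table}[htbp]
\centering
\caption{Bounds on the least number of measurements in $\C^{128}$ that leaves at most $L$ solutions}
\label{tab}
\medskip
\begin{tabular}{|l|ccccc|}\hline
$L$ & 2 & 4 & 6 & 10 & 16\\ \hline
$\ell$ & 63 & 31 & 21 & 12 & 7\\
$\nu$ & 2 & 0 & 1 & 0 & 0\\ \hline
lower bound $2n+2\ell-2\nu-3$ & 375 & 315 & 293 & 277 & 267\\
upper bound $2n+\lfloor(2n-2)/L\rfloor$ & 383 & 319 & 298 & 281 & 271\\ \hline
\end{tabular}
\end{table}
\end{example}

\begin{remark}
When $L+1$ is prime and $L\le 2n-2$, the two bounds differ by at most $2\nu+4$. For $L=1$ we have $\nu=\alpha(n-1)$, and Theorem~\ref{main} gives $M_1(n)\ge4n-5-2\alpha(n-1)$. This is slightly weaker than the bound of \cite{HMW}, so the new cases are those with $L\ge2$.
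\end{remark}

\begin{thebibliography}{99}

\bibitem{AH} M.~F. Atiyah and F.~Hirzebruch, \emph{Quelques th\'eor\`emes de non-plongement pour les vari\'et\'es diff\'erentiables}, Bull. Soc. Math. France, 87 (1959), pp.~383--396.

\bibitem{BCE} R.~Balan, P.~Casazza, and D.~Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal., 20 (2006), pp.~345--356.

\bibitem{BE} R.~Beheshti and D.~Eisenbud, \emph{Fibers of generic projections}, Compos. Math., 146 (2010), pp.~435--456.

\bibitem{BK} P.~V.~M. Blagojevi\'c and R.~Karasev, \emph{Local multiplicity of continuous maps between manifolds}, arXiv:1603.06723, 2016.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{CL} F.~Cohen and E.~L. Lusk, \emph{Configuration-like spaces and the Borsuk--Ulam theorem}, Proc. Amer. Math. Soc., 56 (1976), pp.~313--317.

\bibitem{CEHV} A.~Conca, D.~Edidin, M.~Hering, and C.~Vinzant, \emph{An algebraic characterization of injectivity in phase retrieval}, Appl. Comput. Harmon. Anal., 38 (2015), pp.~346--356.

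\bibitem{Davis} D.~M. Davis, \emph{A strong non-immersion theorem for real projective spaces}, Ann. of Math., 120 (1984), pp.~517--528.

\bibitem{Dr} V.~G. Drinfeld, \emph{Elliptic modules}, Math. USSR-Sb., 23 (1974), pp.~561--592.

\bibitem{HMW} T.~Heinosaari, L.~Mazzarella, and M.~M. Wolf, \emph{Quantum tomography under prior information}, Comm. Math. Phys., 318 (2013), pp.~355--374.

\bibitem{HKR} M.~J. Hopkins, N.~J. Kuhn, and D.~C. Ravenel, \emph{Generalized group characters and complex oriented cohomology theories}, J. Amer. Math. Soc., 13 (2000), pp.~553--594.

\bibitem{HLVX} M.~Huang, M.-J. Lai, A.~Varghese, and Z.~Xu, \emph{On DC based methods for phase retrieval}, arXiv:1810.09061, 2018.

\bibitem{Kar} R.~N. Karasev, \emph{Multiplicity of continuous maps between manifolds}, arXiv:1002.0660, 2010.

\bibitem{Mather} J.~N. Mather, \emph{Generic projections}, Ann. of Math., 98 (1973), pp.~226--245.

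\bibitem{Matsumura} H.~Matsumura, \emph{Commutative Ring Theory}, Cambridge University Press, 1986.

\bibitem{Oz} M.~\"Ozaydin, \emph{Equivariant maps for the symmetric group}, preprint, University of Wisconsin--Madison, 1987.

\bibitem{Rezk} C.~Rezk, \emph{Notes on the Hopkins--Miller theorem}, Contemp. Math., 220 (1998), pp.~313--366.

\bibitem{Vin} C.~Vinzant, \emph{A small frame and a certificate of its injectivity}, in International Conference on Sampling Theory and Applications (SampTA), IEEE, 2015, pp.~197--200.

\bibitem{Vol} A.~Yu. Volovikov, \emph{On a topological generalization of the Tverberg theorem}, Math. Notes, 59 (1996), pp.~324--326.

\bibitem{Xu} Z.~Xu, \emph{The minimum number of measurements for almost-everywhere complex phase retrieval}, arXiv:2608.15003, 2026.

\end{thebibliography}

\end{document}
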